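# Map Drift in Frame-Invariant Observers for Visual SLAM: An Obstruction, a Sharp Trade-Off and a One-State Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer for Visual Simultaneous Localisation and Mapping (VSLAM) recovers a fixed set of landmarks only up to a rigid motion, and must choose the frame in which to report them. This paper asks whether that choice can keep the map still under small, persistent measurement errors. We call a frame-invariant observer *forgetful* if, on a periodic flight, it has an exact, locally uniformly asymptotically stable steady state that depends continuously on the landmarks. With four or more landmarks, every such observer drifts for some non-collinear constellation. If it is also smooth and exponentially stable, its drifts under slow velocity errors and slow bearing errors total at least one full turn over an explicit family of constellations. The least-squares correction of van Goor *et al.* attains this bound. A smooth pose correction with one additional scalar state removes the drift for every non-collinear constellation.

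## 1 Introduction

The measurements available to a SLAM system are unchanged when the robot and all the landmarks are moved by one rigid motion. Convergence theorems for SLAM observers therefore concern the estimate modulo a change of reference frame. A user of the map needs more, since a waypoint stored in map coordinates is of little use if the map slowly turns beneath it. When the same landmarks stay in view, one would hope that small measurement errors move the map only a little, however long the flight lasts.

Barrau and Bonnabel [1] and Mahony and Hamel [2] made the reference frame symmetry the basis of filter and observer design for SLAM. Van Goor *et al.* [3] constructed an equivariant VSLAM observer and pointed out that a stationary, or "inertial", map is a design requirement separate from convergence. They addressed it by choosing the pose correction to minimise the weighted squared velocity of the estimated landmarks, but did not analyse the accumulated motion. Yi *et al.* [4] noted that odometry errors make the frame of their observer drift, and added a second estimation stage to counter this. Saha *et al.* [5] proved that the frame of a landmark-inertial observer converges to a constant when the measurements are exact. We know of no work that determines when such a property can survive persistent errors.

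Several of our tools come from other fields. The least-squares rule of [3] is the zero angular momentum connection of Guichardet [6]. Littlejohn and Reinsch [7] review its curvature, its monopole structure and the absence of a global body frame for four or more points. Dym *et al.* [8] proved related impossibility results for the canonicalisation of point clouds. Landsberg [9] identified geometric phases in dissipative systems with symmetry, and Shamir and Yomdin [10] analysed the analogous drift of pseudoinverse control. Mayhew *et al.* [11] used hysteretic memory to overcome a topological obstruction in attitude control. The obstructions in [7, 8] concern static maps. An observer has internal states and velocity measurements, so they do not decide what it can achieve.

In this paper we show that the obstruction comes from the stability of the observer itself. For $n\ge4$ landmarks, no forgetful frame-invariant observer holds every non-collinear constellation still (Theorem 4.1). The observer may have any finite number of auxiliary states, and neither smoothness nor a convergence rate is assumed. For smooth, exponentially stable observers we prove the inequality
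$$\Theta+\int_K|F|\ \ge\ 2\pi$$
(Theorem 4.3). Here $\Theta$ measures the drift under a slow velocity error, $F$ measures the drift under slow bearing oscillations, and $K$ is an explicit hemisphere of constellations. Multiples of the correction in [3] attain equality with every possible split between the two terms, and that correction itself drifts at every constellation considered (Proposition 4.4). Finally, we give a smooth pose correction, with one extra angle and cost linear in $n$, that keeps the map displacement proportional to the landmark observer's error and correction for all time, once these are small (Theorem 5.1).

Section 2 fixes notation, and Section 3 defines the observers and the stationarity property. Section 4 proves the obstruction and the trade-off, and Section 5 constructs the new correction. The contribution is theoretical, and concerns worst-case deterministic errors and a fixed set of landmarks.

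## 2 Preliminaries

A *constellation* is a tuple $p=(p_1,\dots,p_n)\in(\mathbb R^3)^n$. Elements $S\in\mathbf{SE}(3)$ and $\zeta=(\Omega^\times,V)\in\mathfrak{se}(3)$ act by
$$(Sp)_i=R_Sp_i+x_S,\qquad(\zeta p)_i=\Omega\times p_i+V.$$
The rotation through $\phi$ about $e_3$ is written $g_\phi=\exp(\phi\zeta_3)$. For a unit vector $y$, let $\Pi_y=I_3-yy^\top$.

Fix weights $\kappa_i>0$ and set $\langle u,v\rangle=\sum_i\kappa_iu_i^\top v_i$, with norm $\|\cdot\|$. Let $\bar p$ be the weighted centroid, let $x_i=p_i-\bar p$, and define
$$M=\sum_i\kappa_ix_ix_i^\top,\qquad J=\operatorname{tr}(M)I_3-M,\qquad m(p)=(\operatorname{tr}M)^2-\operatorname{tr}(M^2).$$
A constellation is non-collinear exactly when $J$ is invertible, or equivalently when $m(p)>0$. The action of $\mathbf{SE}(3)$ on such constellations is free and proper. In particular, for non-collinear $p$,
$$p^j\to p\ \text{ and }\ S_jp^j\to p\quad\Longrightarrow\quad S_j\to I.\tag{1}$$

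We use two standard facts. A Lie group has a neighbourhood of the identity that contains no non-trivial subgroup. The double cover of $\mathbf{SO}(3)$, with length measured by rotation angle, is a round sphere of diameter $2\pi$, in which the loop $(g_\phi)_{0\le\phi\le2\pi}$ lifts to a path from $1$ to $-1$. This loop is therefore not contractible in $\mathbf{SE}(3)$.

## 3 Problem Formulation

### 3.1 System and Observers

A robot with pose $P$ moves by $\dot P=PU$, where $U=(\Omega^\times,V)$. The body-fixed coordinates $q=P^{-1}p$ of a static constellation obey $\dot q=-Uq$. The robot measures $U$ and the bearings $y=h(q):=(q_i/|q_i|)_i$.

Fix a smooth $T$-periodic flight $P(t)$ whose position does not stay on one line. Each period is called a *lap*. Let $B\subset\mathbb R^3$ be an open set that contains the origin, is invariant under every $g_\phi$, and lies at positive distance from the flight. A half-space below the flight is an example. Let $\mathcal D$ be the set of non-collinear constellations in $B$.

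A *frame-invariant observer* is a system
$$\dot z=f(z,U,y),\qquad\dot{\hat P}=\hat P\,W(z,U,y),\qquad\hat p=\hat P\,\hat q(z),\tag{2}$$
where $z$ lies in a finite-dimensional Riemannian manifold and $W$ takes values in $\mathfrak{se}(3)$. The functions $f,W,\hat q$ are continuous, and $f$ is locally Lipschitz in $z$. The state $z$ may include bias estimates, Riccati matrices or other auxiliary variables. We call $\hat p$ the *map* and $S=\hat PP^{-1}$ the *frame*. Neither $S(0)^{-1}S(t)$ nor $\|\hat p(t)-\hat p(0)\|$ depends on $\hat P(0)$, so we take $S(0)=I$.

**Definition 3.1.** The observer (2) is *forgetful* if there is a continuous function $z_*(t,p)$ on $\mathbb R\times\mathcal D$ with the following properties when the measurements of $p$ are exact.

1. The curve $z_*(\cdot,p)$ is a $T$-periodic solution along which $\hat q=P^{-1}p$ and $W=U$.
2. For each compact subset of $\mathcal D$ there are $r_0>0$ and a class $\mathcal{KL}$ function $\Psi$ such that, for $p$ in that subset, every solution starting within $r_0$ of $z_*(p):=z_*(0,p)$ satisfies
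$$\operatorname{dist}(z(t),z_*(t,p))\le\Psi\big(\operatorname{dist}(z(0),z_*(p)),t\big),\qquad t\ge0.$$

It is *regular* if, in addition, $f,W,\hat q$ are smooth near these solutions and the linearised lap map at each $z_*(p)$ has spectral radius less than one.

If the observer stores only its pose and landmark estimates, so that $z=\hat q$, forgetfulness simply means that the true trajectory is a locally uniformly asymptotically stable solution.

### 3.2 The Inertial Map Property

To *show* the observer a piecewise continuous curve $\tilde p(t)\in\mathcal D$ is to feed it $U(t)$ and $y=h(P(t)^{-1}\tilde p(t))$. A *test of size $\delta$ at $p$* starts within $\delta$ of $z_*(p)$ and shows one of two kinds of curve.

- In a *bearing test*, $\|\tilde p(t)-p\|\le\delta$ for all $t$. The robot flies along $P$ past the static constellation $p$, with exact velocity measurements and bearing errors of order $\delta$.
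- In a *velocity test*, $\tilde p(t)=g_{\nu t}p$ with $|\nu|\le\delta$. The robot flies along $g_{-\nu t}P(t)$ past the static constellation $p$, with exact bearings and velocity error $\nu\operatorname{Ad}_{P^{-1}}\zeta_3$. For the circular flight $P(t)=g_{2\pi t/T}P(0)$, this error is a constant bias.

**Definition 3.2.** The observer *holds its map at $p$* if for every $\eta>0$ there is $\delta>0$ such that every test of size $\delta$ at $p$ satisfies $\|\hat p(t)-\hat p(0)\|\le\eta$ for all $t\ge0$.

The state $z$ itself is robust to these errors. Only the frame is in question.

**Lemma 3.3.** *For a forgetful observer, $p\in\mathcal D$ and $\epsilon>0$, every sufficiently small test at $p$ satisfies $\operatorname{dist}(z(t),z_*(t,\tilde p(t)))\le\epsilon$ for all $t\ge0$.*

*Proof.* We may assume that $\epsilon$ is small. Apply Definition 3.1 to a compact neighbourhood of the circle $\{g_\phi p\}$. Choose $\epsilon'\le\min(r_0,\epsilon/2)$ with $\Psi(\epsilon',0)\le\epsilon/2$, and then $k$ with $\Psi(\epsilon',kT)\le\epsilon'/2$.

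Consider a block of $k$ laps that begins with error at most $\epsilon'$. During it, $\tilde p$ varies by $O(\delta)$. For small $\delta$, Gronwall's inequality and uniform continuity show that freezing $\tilde p$ at its initial value changes each of $z(t)$ and $z_*(t,\tilde p(t))$ by at most $\epsilon'/4$. The error is therefore at most $\epsilon$ during the block and at most $\epsilon'$ at its end. Induction completes the proof. ∎

### 3.3 The Equivariant Observer

In body-fixed coordinates, the observer of [3] reads
$$\dot{\hat q}=-U\hat q+c,\qquad\dot{\hat P}=\hat P(U-\Delta),\qquad\text{so that}\quad\dot{\hat p}=R_{\hat P}(c-\Delta\hat q).\tag{3}$$
With $\hat r_i=|\hat q_i|$ and $\hat y_i=\hat q_i/\hat r_i$, its landmark correction is $c_i=\gamma_i\hat q_i+w_i\times\hat q_i$, where
$$\begin{aligned}
w_i&=\Big(\frac{y_i^\top V}{\hat r_i(1+y_i^\top\hat y_i)}-\frac{k_i}{(1+y_i^\top\hat y_i)^2}\Big)\,y_i\times\hat y_i+\frac{(\hat y_i-y_i)\times V}{\hat r_i},\\
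\gamma_i&=\frac{\alpha_i}{\hat r_i^2}\Big((1-y_i^\top\hat y_i)\,y_i^\top V-\hat y_i^\top\Pi_{y_i}V\Big)+\frac{(\hat y_i-y_i)^\top V+\alpha_i\beta(\hat r_i)}{\hat r_i}.
\end{aligned}\tag{4}$$
The gains $k_i,\alpha_i$ are positive. The barrier function $\beta$ vanishes above a threshold, which we take to be less than the distance from the flight to $B$. The pose correction of [3, Proposition 5.2], expressed in the body-fixed frame, is
$$\Delta_{\rm LS}=\operatorname*{argmin}_{\zeta\in\mathfrak{se}(3)}\|c-\zeta\hat q\|,$$
which is defined for non-collinear $\hat q$.

**Lemma 3.4.** *If $\Delta$ is a smooth function of $(\hat q,c)$, for non-collinear $\hat q$, that vanishes when $c=0$, then (3)–(4) is a regular forgetful observer with $z=\hat q$.*

*Proof.* Since $c=0$ at $\hat q=q$, we take $z_*=P^{-1}p$. The landmarks decouple, so we drop the index $i$ and write $r=|q|$. Linearising in $e=\hat y-y$ and $\varrho=\hat r-r$, with $e\perp y$, gives
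$$\dot e=-\Omega\times e+\frac{e^\top V}{r}y+\Big(\frac{y^\top V}{2r}-\frac k4\Big)e+\frac{\varrho}{r^2}\Pi_yV,\qquad\dot\varrho=-\frac\alpha r\,e^\top V.$$
Let $l=r|e|^2/2+\varrho^2/(2\alpha)$, the storage function of [3]. Since $\dot r=-y^\top V$, we obtain $\dot l=-kr|e|^2/4$.

If $l$ does not decrease over a lap, then $e\equiv0$, so $\varrho$ is constant and $\varrho\,\Pi_yV\equiv0$. The flight does not stay on a line, so $\Pi_yV\not\equiv0$ and $\varrho=0$. The linearised lap map is thus a strict contraction in the norm $\sqrt l$. By continuity, the resulting local exponential stability is uniform on compact subsets of $\mathcal D$. ∎

## 4 Geometry of Map Drift

### 4.1 A Hemisphere of Constellations

Let $n\ge4$. Choose $b^1,b^2,b^3\in\mathbb R^n$ orthonormal for the weights $\kappa_i$ and orthogonal to $(1,\dots,1)$, with the entries of $b^3$ distinct. For $s\in\mathrm S^2$ with $s_3\ge0$, define
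$$p_i(s)=\rho\,\big(s_1b^1_i+s_3b^2_i,\ \ s_2b^1_i,\ \ b^3_i\big).\tag{5}$$
Take $\rho>0$ small enough that these points lie in $B$. The constellations (5) form a round hemisphere $K$ of radius $\rho$ in the norm $\|\cdot\|$. Its boundary is the circle $\{g_\phi p^0\}$, where $p^0=p(e_1)$.

On $K$ the centroid is zero and $M=\rho^2\operatorname{diag}(M',1)$, where the $2\times2$ block $M'$ has unit trace. Hence
$$Je_3=\rho^2e_3,\qquad\rho^2I_3\le J\le2\rho^2I_3.\tag{6}$$
Thus $K\subset\mathcal D$, its landmarks are distinct, and none of its constellations is close to collinear.

### 4.2 The Obstruction

**Theorem 4.1.** *Let $n\ge4$. Every forgetful frame-invariant observer fails to hold its map at some $p\in K$.*

*Proof.* Suppose that the observer holds its map at every point of $K$. We first define the change of frame caused by replacing one constellation with a nearby one. We then show that these changes cancel around small cycles, and so integrate to a function on $K$. Finally, the velocity test forces this function to make a full turn along $\partial K$, which is impossible.

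*Step 1: the limiting frame.* Let $\tau_k(z,p)$ be the value of $S(kT)$ when $z(0)=z$ and the constant $p\in K$ is shown. Take $r_0$ from Definition 3.1 for $K$. Each $\tau_k$ is continuous on the set where $\operatorname{dist}(z,z_*(p))<r_0$. We claim that
$$\tau_k(z,p)\to I\quad\text{as }\operatorname{dist}(z,z_*(p))\to0,\quad\text{uniformly in }k\text{ and }p\in K.\tag{7}$$
By compactness it suffices to consider sequences $p^j\to p$ and $z_j\to z_*(p)$, with arbitrary $k_j$. These define bearing tests at $p$ whose size tends to zero, so $\hat p(k_jT)\to p$. Stability gives $P(0)\hat q(z(k_jT))\to p$. Since $\hat p=SP\hat q$, the claim follows from (1).

Now $\tau_{k+l}(z,p)=\tau_k(z,p)\,\tau_l(z(kT),p)$, and $z(kT)\to z_*(p)$ uniformly. By (7), the sequence $\tau_k$ is uniformly Cauchy in a left-invariant Riemannian metric on $\mathbf{SE}(3)$. It converges to a continuous function $\tau$ with $\tau(z_*(p),p)=I$. For nearby $p',p''\in K$, write
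$$[p',p'']=\tau(z_*(p'),p'').$$

*Step 2: small cycles.* A *move* from $p'\in K$ to $p''\in K$ is a curve, shown for a whole number of laps, that takes $z_*(p')$ to a point at distance less than $r_0$ from $z_*(p'')$. Follow it by a *pause*, in which $p''$ is shown for $k$ laps. As $k\to\infty$, the final state tends to $z_*(p'')$, and the total change of frame tends to a limit that we call the *transport* of the move. By Step 1, both limits are unchanged if the initial state merely tends to $z_*(p')$ as $k\to\infty$. The move of duration zero has transport $[p',p'']$.

Fix $p\in K$ and $\eta>0$. Consider a cycle of moves beginning and ending at $p'$, with all its endpoints and curves in a small neighbourhood of $p$. Let $H$ be the ordered product of its transports. Run the cycle $j$ times from $z_*(p')$, pausing for $k$ laps after each move. This is a bearing test at $p$ whose size is independent of $j$ and $k$. If the neighbourhood is small enough, letting $k\to\infty$ gives
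$$\|H^jp'-p'\|\le\eta\qquad\text{for all }j\ge0.$$
For small $\eta$, (1) places every $H^j$ in a symmetric neighbourhood of $I$ that contains no non-trivial subgroup. Hence $H=I$. Every point of $K$ therefore has a neighbourhood in which all cycles have trivial transport.

*Step 3: integration.* By Step 2 and compactness,
$$[p,p'][p',p'']=[p,p'']$$
for all triples in $K$ of sufficiently small diameter. Define $\sigma(p)$ as the product of these brackets along a fine subdivision of a path from $p^0$ to $p$. The identity shows that the product is unchanged by refinement and by homotopy of the path. Since $K$ is simply connected, $\sigma:K\to\mathbf{SE}(3)$ is well defined. It satisfies $\sigma(p')=\sigma(p)[p,p']$ for nearby points, and is therefore continuous.

*Step 4: the boundary.* Fix $p\in\partial K$ and a small angle $\phi$. Starting from $z_*(p)$, run the velocity test with $\nu=\phi/(lT)$ for $l$ laps. By Lemma 3.3, $z(lT)\to z_*(g_\phi p)$ as $l\to\infty$. For large $l$ the test is thus a move from $p$ to $g_\phi p$. Closing it with a move of duration zero and applying Step 2 shows that its transport is $[p,g_\phi p]$.

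The observer holds its map at $p$, so $\hat p(lT)\to p$, while $P(0)\hat q(z(lT))\to g_\phi p$. By (1), $S(lT)\to g_\phi^{-1}$. By (7), the contribution of the subsequent pause tends to $I$. Therefore $[p,g_\phi p]=g_\phi^{-1}$.

It follows that $\phi\mapsto\sigma(g_\phi p^0)g_\phi$ is locally constant, and so $\sigma(g_\phi p^0)=g_{-\phi}$ for all $\phi$. This loop is not contractible, yet $\sigma$ extends it continuously over the disc $K$. This is a contradiction. ∎

### 4.3 The Trade-Off Between Velocity and Bearing Errors

For regular observers the drift can be quantified. The following lemma describes a geometric phase in the spirit of [9], and is proved in Appendix A.

**Lemma 4.2.** *Every regular forgetful observer has a smooth $\mathfrak{se}(3)$-valued one-form $A$ on $\mathcal D$ with the following property. Let $\chi:[0,L]\to\mathcal D$ be smooth, start at $z_*(\chi(0))$, and show $\tilde p(t)=\chi(\nu t)$. As $\nu\searrow0$, uniformly for $t\in[0,L/\nu]$,*
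$$\operatorname{dist}(z(t),z_*(t,\tilde p(t)))=O(\nu),\qquad S(t)=\bar S(\nu t)+O(\nu),$$
*where $\bar S'=\bar S\,A(\chi')$ and $\bar S(0)=I$. In particular, $\hat p(\phi/\nu)\to\bar S(\phi)\chi(\phi)$.*

Let $\omega$ be the angular part of $A$, an $\mathbb R^3$-valued one-form, and let
$$F(u,v)=\mathrm d\omega(u,v)+\omega(u)\times\omega(v)$$
be its curvature. Consider the bearing test $\chi(\phi)=p+\varepsilon(u\cos\phi+v\sin\phi)$. By the standard expansion of holonomy around a small loop, in the slow limit each cycle rotates the frame by
$$\exp\big(\pi\varepsilon^2F(u,v)^\times+O(\varepsilon^3)\big).\tag{8}$$
Thus $F$ is the drift per unit area of a bearing oscillation.

Now consider the velocity test $\chi(\phi)=g_\phi p^0$, $0\le\phi\le2\pi$. In the slow limit the map undergoes the rigid motion $\bar S(\phi)g_\phi$. Lift its rotational part to the double cover, starting at $1$, and let $\Theta\in[0,2\pi]$ be the distance from $1$ to the endpoint. This is the net rotation of the map while the velocity error accumulates to one full turn.

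**Theorem 4.3.** *Let $n\ge4$. Every regular forgetful frame-invariant observer satisfies*
$$\Theta+\int_K|F|\ \ge\ 2\pi.\tag{9}$$
*Moreover, at some $p\in K$, arbitrarily small tests rotate the map through angles arbitrarily close to $\pi$.*

*Proof.* We bound the holonomy by the curvature in the usual way. Identify $K$ with the unit disc by stereographic projection, and sweep it out once by the loops
$$\chi(a,\phi)=1-a+ae^{\mathrm i\phi},\qquad0\le a\le1,$$
all based at $p^0$. Let $\omega_a=\omega(\partial_a\chi)$ and $\omega_\phi=\omega(\partial_\phi\chi)$. Solve $\partial_\phi R=R\,\omega_\phi^\times$ with $R(a,0)=I_3$, and define $\xi$ by $\partial_aR=R\,\xi^\times$. Equality of mixed derivatives gives $\partial_\phi\xi=\partial_a\omega_\phi-\omega_\phi\times\xi$, and hence
$$\partial_\phi\big(R(\xi-\omega_a)\big)=R\,F(\partial_a\chi,\partial_\phi\chi).$$
We have $\xi=0$ at $\phi=0$, and $\omega_a=0$ at $\phi=0$ and $\phi=2\pi$. Therefore
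$$\int_0^1|\xi(a,2\pi)|\,\mathrm da\le\int_K|F|.$$

Lift $R$ to the double cover, and let $Q$ be the value of the lift at $(1,2\pi)$. The left side is the length of a path from $1$ to $Q$. Since the lift of $g_\phi$ ends at $-1$,
$$\Theta=\operatorname{dist}(1,-Q)=2\pi-\operatorname{dist}(1,Q)\ge2\pi-\int_K|F|.$$

If $F\ne0$ at some point of $K$, then (8) is a small non-zero rotation for all small $\varepsilon$. Repeating the cycle brings the angle within $O(\varepsilon^2)$ of $\pi$. Otherwise $\Theta=2\pi$, so the lifted motion in the velocity test joins $1$ to $-1$ and passes through a half turn. In either case Lemma 4.2 gives the last claim. ∎

The hemisphere has area $2\pi\rho^2$. By (8) and (9), it therefore contains a constellation at which some slow bearing oscillation with $\|\chi-p\|=\varepsilon$ turns the map by at least
$$\Big(\pi-\frac\Theta2\Big)\frac{\varepsilon^2}{\rho^2}-O(\varepsilon^3)$$
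per cycle. The leading coefficient depends on the gains and auxiliary states only through $\Theta$. A bias estimator that reduces $\Theta$ raises this lower bound.

The proofs of Theorems 4.1 and 4.3 use no property of $h$ beyond smoothness. They apply equally when ranges or relative positions are measured.

### 4.4 The Least-Squares Correction

**Proposition 4.4.** *Consider the observer (3)–(4) with $\Delta=\lambda\Delta_{\rm LS}$, where $0\le\lambda\le1$.*

1. *If $n\ge4$, then $\Theta=2\pi(1-\lambda)$ and $\int_K|F|=2\pi\lambda$. Equality holds in (9).*
2. *If $n\ge3$ and $\lambda=1$, the observer fails to hold its map at every $p\in\mathcal D$.*

*Proof.* First let $\lambda=1$. The normal equations give $\langle\dot{\hat p},\zeta\hat p\rangle=0$ for every $\zeta\in\mathfrak{se}(3)$. In the setting of Lemma 4.2 we have $c=O(\nu)$. The curves $\hat p(\phi/\nu)$ therefore have bounded derivatives in $\phi$ and converge uniformly to $\bar S\chi$. Their derivatives converge weakly, so the normal equations pass to the limit. Thus $u+A(u)p$ is orthogonal to every $\zeta p$, which gives
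$$\omega(u)=-J^{-1}\sum_i\kappa_i\,x_i\times u_i.\tag{10}$$
This is the connection of [6]. The dynamics of $\hat q$ do not depend on $\Delta$, and $\Delta$ vanishes on the steady states. Formula (13) of Appendix A is therefore linear in $\Delta$, and for general $\lambda$ the form (10) is multiplied by $\lambda$.

Substituting (5) and (6), we find on $K$ that
$$\omega=-\lambda(s_1\,\mathrm ds_2-s_2\,\mathrm ds_1)\,e_3,\qquad F=-2\lambda\,\mathrm ds_1\wedge\mathrm ds_2\;e_3.$$
The coordinates $(s_1,s_2)$ cover the unit disc once, so $\int_K|F|=2\pi\lambda$. On the boundary the rotational part of $\bar S(\phi)g_\phi$ is $g_{(1-\lambda)\phi}$. This proves the first claim.

For the second, let $a_1,a_2$ be orthonormal eigenvectors of $M$ with eigenvalues $m_1,m_2>0$, and set
$$u_i=(a_1^\top x_i)\,a_1,\qquad v_i=m_1^{-1}(a_1^\top x_i)\,a_2+m_2^{-1}(a_2^\top x_i)\,a_1.$$
Both have zero weighted sum and lie in the kernel of (10). Differentiating (10) then gives
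$$F(u,v)=-2J^{-1}\sum_i\kappa_i\,u_i\times v_i=-2J^{-1}(a_1\times a_2)\ne0.$$
By (8), arbitrarily small bearing tests rotate the map through nearly $\pi$. ∎

Dead reckoning ($\lambda=0$) assigns the whole unavoidable turn to velocity errors. The correction of [3] assigns all of it to bearing errors. No regular forgetful observer has a smaller total.

## 5 Observer Design

By Theorem 4.1, a frame-invariant observer that holds every map must give up forgetfulness. We show that one angle of memory is enough. The angle selects a frame attached to the estimated landmarks, and advances only when that frame is close to singular.

### 5.1 A Circle of Landmark Frames

For $\theta\in\mathbb R/2\pi\mathbb Z$ and non-collinear $p$, define
$$u_\theta(p)=\sum_{i=1}^n\sqrt{2\kappa_i}\,\cos(i\theta)\,x_i,\qquad v_\theta=u_{(2n+1)\theta},\qquad\mu_\theta(p)=\frac{|u_\theta\times v_\theta|^2}{m(p)}.$$
Both $u_\theta u_\theta^\top$ and $v_\theta v_\theta^\top$ have mean $M$ over the circle. The first contains only frequencies up to $2n$, and the second only multiples of $2n+1$. The mean of a product of their entries is therefore the product of the means. Since
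$$|u\times v|^2=\operatorname{tr}(uu^\top)\operatorname{tr}(vv^\top)-\operatorname{tr}(uu^\top vv^\top),$$
we obtain
$$\frac1{2\pi}\int_0^{2\pi}\mu_\theta(p)\,\mathrm d\theta=1.\tag{11}$$

Where $\mu_\theta(p)>0$, let $E_\theta(p)\in\mathbf{SE}(3)$ have origin $\bar p$ and the right-handed axes obtained from $(u_\theta,v_\theta)$ by Gram–Schmidt orthonormalisation. This is the familiar way of fixing a frame by two vectors. It satisfies $E_\theta(Sp)=SE_\theta(p)$. Consequently $\mathrm DE_\theta(p)[\zeta p]=\zeta E_\theta(p)$, and the quantities
$$\mu_\theta(p),\qquad E_\theta(p)^{-1}p,\qquad\Xi_\theta(p):=E_\theta(p)^{-1}\partial_\theta E_\theta(p)$$
are invariant under rigid motions of $p$.

### 5.2 The Pose Correction

Choose smooth functions $\psi_1,\psi_2:[0,\infty)\to[0,1]$ such that

- $\psi_1=0$ on $[0,\tfrac18]$ and $\psi_1=1$ on $[\tfrac14,\infty)$;
- $\psi_2=1$ on $[0,\tfrac12]$ and $\psi_2=0$ on $[\tfrac34,\infty)$.

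The proposed correction is
$$\Delta=\psi_1(\mu_\theta(\hat q))\;\mathrm DE_\theta(\hat q)[c]\;E_\theta(\hat q)^{-1},\qquad\dot\theta=\psi_2(\mu_\theta(\hat q)),\tag{12}$$
with $\Delta=0$ where $\psi_1$ vanishes. It is frame-invariant and costs $O(n)$ operations. Like $\Delta_{\rm LS}$, it is smooth at every non-collinear $\hat q$.

**Theorem 5.1.** *For every non-collinear $p$ there are $\epsilon_0,C>0$ with the following property. Consider (3) and (12) with arbitrary piecewise continuous signals $U$ and $c$. Suppose that, for some $\epsilon\le\epsilon_0$ and all $t\ge t_0$,*
$$\min_{G\in\mathbf{SE}(3)}\|\hat q(t)-Gp\|\le\epsilon,\qquad\|c(t)\|\le\epsilon.$$
*Then, for every value of $\theta(t_0)$,*
$$\|\hat p(t)-\hat p(t_0)\|\le C\epsilon\qquad\text{for all }t\ge t_0.$$
*In particular:*

1. *With the landmark correction (4), the observer holds its map at every $p\in\mathcal D$, where the initial condition of a test constrains $\hat q(0)$ and leaves $\theta(0)$ arbitrary.*
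2. *On any flight along which $\hat q-P^{-1}p\to0$ and $c\to0$, however slowly, the frame $S(t)$ converges.*

*Proof.* We first show that $\theta$ travels at most one turn. We then divide time into finitely many intervals, and bound the motion of the map on each.

Choose $\epsilon_0$ so that every $p'$ with $\|p'-p\|\le\epsilon_0$ is non-collinear and satisfies $|\mu_\theta(p')-\mu_\theta(p)|\le1/8$ for all $\theta$. By invariance, the same inequality holds with $\hat q(t)$ in place of $p'$. By (11), $\mu_\theta(p)>7/8$ on some open arc, and there $\dot\theta=0$. Since $\dot\theta\ge0$ and this arc cannot be crossed,
$$\int_{t_0}^\infty\dot\theta\,\mathrm dt\le2\pi.$$

The function $\mu_\theta(p)-3/8$ is a non-zero trigonometric polynomial. Its zeros divide the circle into finitely many closed arcs, say $N$, on each of which it does not change sign. Hence $[t_0,\infty)$ splits into at most $N+1$ intervals, on each of which $\theta$ stays in one arc.

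*Intervals with $\mu_\theta(p)\le3/8$.* Here $\mu_\theta(\hat q)\le1/2$, so $\dot\theta=1$, and these intervals have total length at most $2\pi$. The linear map $c\mapsto c-\Delta\hat q$ commutes with rigid motions. Its norm is therefore at most its maximum $C_1$ over the compact set of pairs $(\theta,p')$ with $\|p'-p\|\le\epsilon_0$. By (3), the map moves by at most $2\pi C_1\epsilon$ in total on these intervals.

*Intervals with $\mu_\theta(p)\ge3/8$.* Here $\mu_\theta(\hat q)\ge1/4$, so $\psi_1=1$. Differentiating $E_\theta(\hat p)=\hat PE_\theta(\hat q)$ gives
$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}E_\theta(\hat p)&=\hat P\Big((U-\Delta)E_\theta(\hat q)+\mathrm DE_\theta(\hat q)[-U\hat q+c]+\dot\theta\,\partial_\theta E_\theta(\hat q)\Big)\\
&=\dot\theta\,E_\theta(\hat p)\,\Xi_\theta(\hat p).
\end{aligned}$$
Set $Y=E_\theta(\hat p)E_\theta(p)^{-1}$. Then
$$\begin{gathered}
Y^{-1}\dot Y=\dot\theta\,\operatorname{Ad}_{E_\theta(p)}\big(\Xi_\theta(\hat p)-\Xi_\theta(p)\big),\\
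\|\hat p-Yp\|=\|E_\theta(\hat p)^{-1}\hat p-E_\theta(p)^{-1}p\|.
\end{gathered}$$
On both right-hand sides, $\hat p$ may be replaced by a rigid copy $p'$ within $\epsilon$ of $p$. The functions involved are smooth on the compact set where $\mu_\theta(p)\ge3/8$ and $\|p'-p\|\le\epsilon_0$. Hence, for a constant $C_2$,
$$\Big\|\frac{\mathrm d}{\mathrm dt}(Yp)\Big\|\le C_2\epsilon\,\dot\theta,\qquad\|\hat p-Yp\|\le C_2\epsilon.$$
The displacement of the map over any part of such an interval is at most $C_2\epsilon\,(2+\int\dot\theta\,\mathrm dt)$. Summing over all intervals proves the bound with
$$C=2\pi(C_1+C_2)+2(N+1)C_2.$$

For the first consequence, the dynamics of $\hat q$ do not involve $\theta$ or $\Delta$. By Lemmas 3.3 and 3.4, a small test keeps $\hat q$ uniformly close to $P^{-1}\tilde p$, where $c$ vanishes. Both hypotheses therefore hold from $t_0=0$ with arbitrarily small $\epsilon$.

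For the second, applying the bound with $t_0\to\infty$ shows that $\hat p(t)$ converges. Since $\|\hat p-Sp\|=\|\hat q-P^{-1}p\|\to0$, the constellation $Sp$ converges. The action is free and proper, so $S$ converges. ∎

For $n=3$ the angle is unnecessary. Build $E$ from $p_2-p_1$ and $p_3-p_1$, which are independent for every non-collinear triple, and take $\Delta=\mathrm DE(\hat q)[c]\,E(\hat q)^{-1}$. The computation above makes $E(\hat p)$ constant, so the observer holds every map in $\mathcal D$. It is forgetful by Lemma 3.4. The threshold $n\ge4$ in Theorem 4.1 is therefore sharp.

### 5.3 Storing the Angle in the Symmetry Group

The observer of [3] evolves on the group $\mathbf{VSLAM}_n(3)$. It stores a rotation $\hat Q_i$ for each landmark, but uses only the bearing $\hat y_i=\hat Q_i^\top y_i^\circ$, where $y_i^\circ$ is a fixed unit vector. One angle per landmark is unused.

Suppose that $\hat y_1$ avoids one fixed direction, such as the direction behind the camera. Over the remaining directions there is a smooth choice of rotation $Q(\hat y_1)$ with $Q(\hat y_1)\hat y_1=y_1^\circ$, and we may write
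$$\hat Q_1=\exp\big(\theta(y_1^\circ)^\times\big)\,Q(\hat y_1).$$
Adding a multiple of $(y_1^\circ)^\times$ to the correction of $\hat Q_1$ assigns $\dot\theta$ any desired value and leaves $c$ unchanged. Under this condition, (12) can be implemented on $\mathbf{VSLAM}_n(3)$ without enlarging the observer state.

## 6 Conclusion

This paper studies the inertial map property of [3] under persistent measurement errors. With four or more landmarks, a forgetful frame-invariant observer cannot have this property at every non-collinear constellation. A regular one can only divide a minimum of one full turn between velocity and bearing errors, and multiples of the least-squares correction realise every optimal division. One angle that does not forget its initial value restores the property, without changing the landmark observer. The constant in Theorem 5.1 depends on the constellation and has not been optimised, and landmarks that enter and leave the map are not treated here.

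## A Response to Slowly Varying Constellations

*Proof of Lemma 4.2.* Let $\Phi(z,p,v)$ and $G(z,p,v)$ be the final state and the change of frame over one lap that starts at $z$ and shows $p+tv$. These functions are smooth near $(z_*(p),p,0)$, where they equal $z_*(p)$ and $I$. Subscripts denote partial derivatives at that point. Since $I-\Phi_z$ is invertible, $z_*$ is smooth by the implicit function theorem. Define
$$\mathcal N=(I-\Phi_z)^{-1}(\Phi_v-T\,\mathrm Dz_*),\qquad A=\frac1T\,(G_z\mathcal N+G_v).\tag{13}$$

Divide $[0,L]$ into finitely many pieces, independently of $\nu$, such that near each piece the states $z_*(\chi(\phi))$ lie in one chart and $\Phi_z$ has norm at most $\vartheta<1$ in one fixed norm. It suffices to prove the estimates on one piece, allowing an initial error of order $\nu$.

Let $p^k=\chi(k\nu T)$, $u^k=\chi'(k\nu T)$ and $e_k=z(kT)-z_*(p^k)$. At time $t$ into lap $k$, the curve shown is $p^k+\nu tu^k+O(\nu^2)$. Taylor expansion, with coefficients evaluated at $p^k$, gives
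$$\begin{aligned}
e_{k+1}&=\Phi_ze_k+\nu(\Phi_v-T\,\mathrm Dz_*)u^k+O(|e_k|^2+\nu^2),\\
S((k+1)T)&=S(kT)\big(I+G_ze_k+\nu G_vu^k+O(|e_k|^2+\nu^2)\big).
\end{aligned}$$
The first line gives $e_k=O(\nu)$ by induction. The vector $\mathcal Nu^k$ changes by $O(\nu)$ per lap, so the remainder $e_k'=e_k-\nu\mathcal Nu^k$ satisfies $|e'_{k+1}|\le\vartheta|e'_k|+O(\nu^2)$. Thus $e'_k=O(\nu\vartheta^k+\nu^2)$, and
$$S((k+1)T)=S(kT)\big(I+\nu T\,A(u^k)+O(\nu\vartheta^k+\nu^2)\big).$$
This is Euler's scheme for $\bar S'=\bar SA(\chi')$, with errors that sum to $O(\nu)$ over $O(1/\nu)$ laps. The discrete Gronwall inequality gives the estimate for $S$ at whole laps. Within each lap, the state error and the change of frame are $O(\nu)$ by Lipschitz dependence on the initial state and the curve shown. ∎
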